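\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\xq}{x_{\mathrm{query}}}
\newcommand{\yq}{\widehat{y}_{\mathrm{query}}}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{In-Context Convergence of Transformers via One Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trained transformer can solve a new task from the examples in its prompt. Huang, Cheng and Liang proved that gradient descent gives this ability to a single softmax attention layer, for linear tasks over $K$ orthonormal features with balanced or imbalanced frequencies. Their proof follows the trajectory through eight induction hypotheses. We give a short proof of both of their convergence theorems, with the same rates, from one invariant. If the product of the attention scores of any two wrong features is at most a quarter of the score of the correct one, then every wrong logit grows at most half as fast as the correct logit. This preserves the product condition and contracts the odds of attending to a wrong feature. The condition holds at initialization for balanced and dominant features, and after a brief initial period for under-represented ones. The proof also works for prompts of length nearly linear in $K$.
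\end{abstract}

\section{Introduction}

Transformers~\cite{vaswani} can learn \emph{in context}: given a few labeled examples, they predict the label of a query with no change to their parameters~\cite{brown}. Garg et al.~\cite{garg} proposed random regression problems as a model of this behavior, and the first analyses of training in that model treated linear attention~\cite{zhang,ahn,mahankali}.

Huang, Cheng and Liang~\cite{hcl} obtained convergence guarantees for \emph{softmax} attention trained by gradient descent (GD), with tokens drawn from $K$ orthonormal features. They analyze three cases separately. Balanced features take three induction hypotheses, under-represented features take four, and the dominant feature takes one. Each hypothesis needs its own estimates of the attention scores and the gradients. This describes the trajectory in detail, but the theorems concern only its outcome, so it is natural to ask:
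\begin{center}
\emph{Does a single property of the dynamics account for convergence in all three cases?}
\end{center}
We show that one does.

\paragraph{Our Contributions.}
\begin{itemize}
\item We prove Theorems 3.1 and 3.2 of~\cite{hcl} by a common argument. An elementary inequality (Lemma~\ref{lem:pair}) gives an invariant region (Lemma~\ref{lem:inv}), and one estimate inside that region gives all the rates (Lemma~\ref{lem:conv}). The cases differ only in how the region is reached (Lemma~\ref{lem:entry}). The only outside result used is the Chernoff bound.
\item The argument needs the empirical feature frequencies only up to a factor of two. For polynomially bounded learning rates, prompts of length $O(K\log(K/\epsilon))$ therefore suffice for error $\epsilon$, whereas~\cite{hcl} uses length $\gg K^3$.
\item We make the learning rate $\eta$ explicit. For under-represented features we allow $\eta=O(K^2)$, which contains the range tacitly used in~\cite{hcl}. Some such bound is necessary, since the conclusion can fail at $\eta=\Theta(K^2\log\log K)$.
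\end{itemize}

\noindent\textbf{Notations.} We write $[K]=\{1,\dots,K\}$, $e_k$ for the $k$-th coordinate vector, and $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C,\delta$ and those in $O,\Omega,\Theta$ depend only on the constants implicit in the hypotheses. As in~\cite{hcl}, $K$ is sufficiently large throughout. Bounds on numbers of iterations are rounded up to integers.

\section{Problem Setup}

The model and the training procedure are those of~\cite{hcl}.

\subsection{In-Context Learning Framework}

\paragraph{Task Distribution.} A task is a linear function $x\mapsto\langle w,x\rangle$, where $w\in\R^d$ is random with mean zero and identity covariance.

\paragraph{Data Distribution.} Let $v_1,\dots,v_K\in\R^d$ be orthonormal. The tokens $x_1,\dots,x_N,\xq$ are independent of each other and of $w$, and each equals $v_k$ with probability $p_k$. The prompt is $(x_1,y_1,\dots,x_N,y_N,\xq)$ with $y_i=\langle w,x_i\rangle$. Put $p_{\min}=\min_kp_k$, and let $f_n=|\{i\in[N]:x_i=v_n\}|/N$ be the empirical frequency of $v_n$.

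\subsection{One-Layer Transformer Architecture}

With the masking and reparameterization of~\cite{hcl}, the trainable parameter is a matrix $Q\in\R^{d\times d}$, and the prediction is
\[
\yq=\frac{\sum_{i=1}^N y_i\exp(x_i^\top Q\xq)}{\sum_{i=1}^N\exp(x_i^\top Q\xq)}.
\]

\subsection{Training Settings}

\paragraph{Loss Function.} The prediction error on feature $k$ and the population loss are
\[
\cL_k(Q)=\tfrac12\E\big[(\yq-\langle w,\xq\rangle)^2\,\big|\,\xq=v_k\big],
\qquad L(Q)=\sum_{k=1}^Kp_k\cL_k(Q).
\]
Their infima over $Q$ are denoted by $\cL_k^*$ and $L^*$.

\paragraph{Training Algorithm.} GD starts at $Q^{(0)}=0$ and sets $Q^{(t+1)}=Q^{(t)}-\eta\nabla L(Q^{(t)})$, where $\eta>0$. A superscript $(t)$ marks the value of a quantity at step $t$.

\section{Main Results}

\begin{definition}[Attention Score]
The attention score of feature $n$ is the total softmax weight of the tokens equal to $v_n$:
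\[
\Attn_n=\frac{f_n\exp(v_n^\top Q\xq)}{\sum_m f_m\exp(v_m^\top Q\xq)}.
\]
\end{definition}

Both theorems concern an accuracy $0<\epsilon<1$ and assume that
\begin{equation}\label{eq:N}
Np_{\min}\ \ge\ 40\log\frac{K(1+\eta)}{\epsilon}.
\end{equation}
In~\cite{hcl} one has $p_{\min}=\Theta(1/K)$, $N=\poly(K)\gg K^3$ and $\log(1/\epsilon)\ll\polylog(K)$. These imply~\eqref{eq:N} for every $\eta\le e^K$, and for larger $\eta$ the iteration bounds of~\cite{hcl} amount to less than one step. In that regime the exponentially small quantities below are the terms written $e^{-\poly(K)}$ in~\cite{hcl}.

\subsection{In-Context Learning with Balanced Features}

\begin{theorem}[Balanced Features]\label{thm:bal}
Let $p_k=\Theta(1/K)$ for all $k$, and assume~\eqref{eq:N}. There is a time
\[
T^*=O\Big(\frac{K^2\log K}{\eta}+\frac{K\log(K\epsilon^{-1/2})}{\epsilon\eta}\Big)
\]
with the following properties.
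\begin{enumerate}
\item $L(Q^{(T^*)})-L^*\le\epsilon$, and $L^*=e^{-\Theta(N/K)}$.
\item For each $k$, given $\xq=v_k$, we have $(1-\Attn_k^{(T^*)})^2=O(\epsilon)$ with probability at least $1-e^{-\Omega(N/K)}$ over the prompt.
\end{enumerate}
\end{theorem}

\subsection{In-Context Learning with Imbalanced Features}

\begin{theorem}[Imbalanced Features]\label{thm:imb}
Let $p_1=\Theta(1)$ and $p_k=\Theta(1/K)$ for $k\ge2$, and assume~\eqref{eq:N}. For the assertions about $k\ge2$, let $\eta=O(K^2)$. There are times
\[
T_1=O\Big(\frac{\log(\epsilon^{-1/2})}{\epsilon\eta}\Big),\qquad
T_k=O\Big(\frac{K^2\log K}{\eta}+\frac{K\log(K\epsilon^{-1/2})}{\epsilon\eta}\Big)\quad(k\ge2)
\]
with the following properties for each $k\in[K]$.
\begin{enumerate}
\item $\cL_k(Q^{(T_k)})-\cL_k^*\le\epsilon$, and $\cL_k^*=e^{-\Theta(Np_k)}$.
\item Given $\xq=v_k$, we have $(1-\Attn_k^{(T_k)})^2=O(\epsilon)$ with probability at least $1-e^{-\Omega(N/K)}$ over the prompt.
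\end{enumerate}
\end{theorem}

The statement in~\cite{hcl} mentions no bound on $\eta$, but its proof uses a stricter one than ours. Its second phase requires $v_1^\top Qv_k\ge-0.51\log K$, while the first step already sets this entry to $-\Theta(\eta/K)$. That proof is thus confined to $\eta=O(K\log K)$. Proposition~\ref{prop:step} shows that our bound cannot be relaxed by more than a factor of order $\log\log K$.

\section{Overview of Training Dynamics}\label{sec:overview}

Fix the query $\xq=v_k$. We call $k$ the \emph{target} and the other indices \emph{off-target}. Write
\[
z_n=v_n^\top Qv_k,\qquad a_n=\Attn_n=\frac{f_ne^{z_n}}{\sum_mf_me^{z_m}},\qquad
s=1-a_k,\qquad S=\sum_{m\ne k}a_m^2,\qquad h=\eta p_k.
\]
Note that $S\le s^2$. The logits $z_n$ are deterministic, whereas $a,s,S$ depend on the prompt. In~\cite{hcl}, $z_k$ and $z_n$ are called $A_k$ and $B_{k,n}$. The following loss and gradient formulas also appear there, and we derive them in Appendix~\ref{app:grad}.

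\begin{lemma}\label{lem:gd}
We have $\cL_k=\frac12\E[s^2+S]\le\E[s^2]$ and $z^{(t+1)}=z^{(t)}+h\,\E[g^{(t)}]$, where
\[
g_k=a_k(s^2+S),\qquad g_n=a_n(S-a_n-a_ks)\quad(n\ne k).
\]
For every prompt, $\sum_ng_n=0$, and $|g_n|\le\min\{1,2a_n\}$ for all $n\in[K]$.
\end{lemma}

Each target can therefore be studied on its own. The target logit always increases. The difficulty is that an off-target logit may increase faster.

\subsection{The Invariant Region}

Suppose that $a_na_m\le a_k/4$ for all distinct off-target $n,m$. A short computation then gives $g_n\le g_k/2$. The factor $\frac12$ has two uses. First, $z_n+z_m-z_k$ does not increase, and this is the combination that governs $a_na_m/a_k$. The softmax denominator does no harm, because the logits sum to zero and so it is bounded below. Second, $z_n-z_k$ falls by at least half the gain in $z_k$, so the odds $s/a_k$ contract. Both comparisons are linear in the update, so there is no discretization error to estimate.

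\subsection{Reaching the Region}

At initialization, $a_na_m/a_k$ is typically of order $p_np_m/p_k$. This is $O(1/K)$ unless an off-target feature is dominant. In that case the dominant logit initially falls much faster than any other logit moves, as was observed in~\cite{hcl}. Since $n$ and $m$ are distinct, a modest fall is enough to reach the region. We never need to follow the later competition between the dominant and target logits.

\section{Additional Related Work}

\paragraph{In-Context Learning.} Li, Duan and Liang~\cite{ldl} extend the phase-by-phase analysis to nonlinear tasks with balanced features. Other analyses of softmax attention use different architectures or data. They include gradient flow for multi-head attention~\cite{chen}, a Polyak--{\L}ojasiewicz argument for multi-head attention~\cite{yang}, the one-nearest-neighbor rule~\cite{onenn}, and the limit of long prompts~\cite{bb}. We are not aware of a proof of both theorems above other than that of~\cite{hcl}.

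\paragraph{Training Dynamics of Softmax Models.} Several ingredients of our proof have precedents. Mei et al.~\cite{mei} analyze softmax policy gradient through an invariant region in which the logit of the optimal action has the largest gradient. Conservation of the sum of the logits is standard. Tsiolis et al.~\cite{tsiolis} combine it with symmetry among the wrong classes to reduce softmax classification, including under the squared loss, to a scalar equation. Unequal frequencies inside the softmax break that symmetry here. Varre, Rofin and Flammarion~\cite{varre} prove concentration of attention under gradient flow by tracking ratios of scores. The ingredient we add is the condition on products of two scores, which needs neither symmetry nor an initial advantage for the target.

\section{Conclusions}

Both convergence theorems of~\cite{hcl} follow from one invariant region, on which the odds against the target decrease monotonically. The finer description of the intermediate phases in~\cite{hcl}, which we do not reprove, is not needed for them. It would be interesting to find a similar invariant for correlated features, where different queries no longer evolve separately.

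\appendix

\section{Preliminaries}

We keep the notation of Section~\ref{sec:overview}. The three preliminary steps below parallel those of~\cite{hcl}.

\subsection{Gradient Computations}\label{app:grad}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
The prediction is $\langle w,\sum_na_nv_n\rangle$. Averaging over $w$ and using orthonormality gives $\cL_k=\frac12\E\|a-e_k\|^2=\frac12\E[s^2+S]$. The matrices $v_nv_k^\top$, for $n,k\in[K]$, are orthonormal. The coordinate of $Q$ along $v_nv_k^\top$ is $z_n$, and it enters $L$ only through $p_k\cL_k$. Hence GD adds $-h\nabla_z\cL_k$ to $z$. Since $\partial a_m/\partial z_n=a_n(\mathbf 1\{m=n\}-a_m)$,
\begin{equation}\label{eq:g}
g_n:=-\frac{\partial}{\partial z_n}\,\frac12\|a-e_k\|^2=a_n\big(\|a\|^2-a_k-a_n+\mathbf 1\{n=k\}\big).
\end{equation}
These numbers sum to zero, and $\|a\|^2-a_k=S-a_ks$ gives the stated formulas. Finally, $0\le g_k\le2a_ks^2\le\min\{1,2a_k\}$. For $n\ne k$, both $S$ and $a_n+a_ks$ lie in $[0,1]$, so $|g_n|\le a_n$.
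\end{proof}

\subsection{A High-Probability Event for the Prompt}

For a binomial variable $X$ with mean $\mu$ and $0<\gamma\le1$, the Chernoff bounds~\cite[Section 4.2]{mu} state that
\[
\PP(X\le(1-\gamma)\mu)\le e^{-\gamma^2\mu/2},\qquad \PP(X\ge(1+\gamma)\mu)\le e^{-\gamma^2\mu/3}.
\]
By a union bound, the event
\[
\cE=\{p_n/2\le f_n\le2p_n\text{ for all }n\}
\]
fails with probability at most $\rho:=2Ke^{-Np_{\min}/8}$. Under~\eqref{eq:N}, and since $p_{\min}=\Theta(1/K)$,
\begin{equation}\label{eq:rho}
\rho\le\frac{2(\epsilon/K)^4}{1+\eta}\qquad\text{and}\qquad \rho\le e^{-Np_{\min}/16}=e^{-\Omega(N/K)}.
\end{equation}

\subsection{The Optimal Loss}

\begin{lemma}\label{lem:opt}
In both settings $\cL_k^*=e^{-\Theta(Np_k)}$. In the balanced setting $L^*=e^{-\Theta(N/K)}$.
\end{lemma}
\begin{proof}
With probability $(1-p_k)^N$ we have $f_k=0$, and then $s=1$ for every $Q$. Otherwise $s\to0$ along $Q=\sigma I$ as $\sigma\to\infty$. So Lemma~\ref{lem:gd} gives $\frac12(1-p_k)^N\le\cL_k^*\le(1-p_k)^N$. The same matrices serve all $k$, so $L^*$ lies between the $p$-weighted averages of these bounds. Finally, $(1-p_k)^N=e^{-\Theta(Np_k)}$ because $1-p_k\ge(K-1)p_{\min}=\Omega(1)$.
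\end{proof}

\section{Analysis for the Balanced and Imbalanced Cases}

Fix a target $k$ under the hypotheses of either theorem. We work up to the time $H=\lceil(K/\epsilon)^3/\eta\rceil$. For large $K$, this is at least each iteration bound in the theorems. By~\eqref{eq:rho}, $\eta H\rho\le1$.

\subsection{Technical Lemmas}

The first lemma is the inequality on which the proof rests. It concerns a single prompt.

\begin{lemma}\label{lem:pair}
If $a_na_m\le a_k/4$ for all distinct $n,m\in[K]\setminus\{k\}$, then $g_n\le g_k/2$ for all $n\ne k$.
\end{lemma}
\begin{proof}
If $a_k\ge\frac12$, then $a_n\le a_k$, so $g_n\le a_kS\le g_k/2$ because $S\le s^2$. Otherwise $s\ge\frac12$, and
\[
g_n\le a_n(S-a_n^2)=\sum_{m\ne n,k}(a_na_m)\,a_m\le\frac{a_ks}{4}\le\frac{a_ks^2}{2}\le\frac{g_k}{2}.\qedhere
\]
\end{proof}

Next we dispose of the prompts outside $\cE$. Along the actual GD trajectory, let $u$ be the part of the logits contributed by $\cE$:
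\[
\Delta^{(t)}=h\,\E\big[\mathbf 1_{\cE}\,g^{(t)}\big],\qquad u^{(t)}=\sum_{j<t}\Delta^{(j)}.
\]
Define the deterministic quantities
\[
b_n=p_ne^{u_n},\qquad Z=\sum_nb_n,\qquad r=\sum_{n\ne k}\frac{b_n}{b_k},\qquad
\Phi=\max_{\substack{n,m\ne k\\ n\ne m}}\frac{b_nb_m}{b_k}.
\]
The odds $r$ will measure progress, and $\Phi$ will define the invariant region.

\begin{lemma}\label{lem:weights}
At every time $t\le H$ we have $Z=\Omega(1)$, and on $\cE$,
\[
a_n=\Theta(b_n/Z)\quad\text{for all }n,\qquad r/36\le s/a_k\le36r.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gd}, $\sum_nu_n=0$. Hence $Z\ge p_{\min}\sum_n(1+u_n)=Kp_{\min}=\Omega(1)$. Since $|g_n|\le1$, we also have $|z_n-u_n|\le ht\rho\le1$. On $\cE$ this gives $b_n/6\le f_ne^{z_n}\le6b_n$, which implies the other two claims.
\end{proof}

\subsection{The Invariant Region}

\begin{lemma}\label{lem:inv}
There is a constant $\delta>0$ such that, if $t\le H$ and $\Phi^{(t)}\le\delta$, then
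\[
\Phi^{(t+1)}\le\Phi^{(t)}\qquad\text{and}\qquad r^{(t+1)}\le r^{(t)}\exp\big(-\Delta_k^{(t)}/2\big)\le r^{(t)}.
\]
\end{lemma}
\begin{proof}
On $\cE$, Lemma~\ref{lem:weights} gives $a_na_m/a_k=O(\Phi/Z)=O(\delta)$ for distinct off-target $n,m$. Choose $\delta$ so that this is at most $\frac14$. Averaging Lemma~\ref{lem:pair} over $\cE$ gives $\Delta_n\le\Delta_k/2$ for all $n\ne k$. One step therefore multiplies $b_nb_m/b_k$ by $e^{\Delta_n+\Delta_m-\Delta_k}\le1$, and it multiplies $b_n/b_k$ by $e^{\Delta_n-\Delta_k}\le e^{-\Delta_k/2}$. Finally, $\Delta_k\ge0$ because $g_k\ge0$.
\end{proof}

\subsection{Reaching the Region}

\begin{lemma}\label{lem:entry}
There is a time $t_0=O(1/(hp_k))$ with $\Phi^{(t_0)}\le\delta$ and $r^{(t_0)}=O(1/p_k)$.
\end{lemma}
\begin{proof}
For balanced features, and for the dominant target $k=1$, take $t_0=0$. Then $b=p$, so $\Phi=O(1/K)$ and $r\le1/p_k$.

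Now let the features be imbalanced and $k\ge2$, so that $h=O(K)$. Consider the box
\[
\cR=\big\{u:\ -\tfrac14\log K<u_1\le0,\quad |u_n|\le1\text{ for all }n\ge2\big\},
\]
which contains $u^{(0)}=0$. If $u\in\cR$ at a time up to $H$, then $Z=\Theta(1)$. On $\cE$, Lemma~\ref{lem:weights} gives $a_1=\Omega(K^{-1/4})$ and $a_n=\Theta(1/K)$ for $n\ge2$. In particular $1-a_1=\Omega(1)$. By Lemma~\ref{lem:gd},
\[
g_1\le-a_1^2(1-a_1)+\sum_{n\ge2}a_n^2\le-\Omega(K^{-1/2}),\qquad |g_n|=O(1/K)\quad(n\ge2).
\]
Thus, if $t\le H$ and $u^{(j)}\in\cR$ for all $j<t$, then
\begin{equation}\label{eq:drift}
u_1^{(t)}\le-\frac{c\,ht}{\sqrt K},\qquad |u_n^{(t)}|\le\frac{C\,ht}{K}\quad(n\ge2).
\end{equation}
If in addition $u_1^{(t)}>-\frac14\log K$, the first bound forces $ht=O(\sqrt K\log K)$, and the second then gives $u^{(t)}\in\cR$. This cannot continue through $t=H$, since $hH=\Omega(K^2)$. So there is a first time $t_0\le H$ with $u_1^{(t_0)}\le-\frac14\log K$. It satisfies~\eqref{eq:drift}, and
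\[
ht_0=h(t_0-1)+h\le O(\sqrt K\log K)+h=O(K).
\]
At time $t_0$ we therefore have $b_1\le K^{-1/4}$ and $b_n=\Theta(1/K)$ for $n\ge2$, so $r=O(K)$. Of two distinct indices, one differs from $1$ and has weight $\Theta(b_k)$, and the other has weight $O(K^{-1/4})$. Hence $\Phi=O(K^{-1/4})\le\delta$.
\end{proof}

\subsection{Convergence}

\begin{lemma}\label{lem:conv}
Put
\[
\tau_k=\frac{1}{\eta p_k}\Big(\frac1{p_k}+\frac1\epsilon\Big)\log\frac{2}{p_k\epsilon}.
\]
There is a constant $C$ such that, at every time $t$ with $C\tau_k\le t\le H$, we have $s^2\le\epsilon/4$ on $\cE$, and $\cL_k\le\epsilon$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:entry} and induction, Lemma~\ref{lem:inv} applies at every time in $[t_0,H]$. Suppose that $r^{(t)}>\sqrt\epsilon/72$ for some $t$ in this interval. Then $\sqrt\epsilon/72<r\le O(1/p_k)$ throughout $[t_0,t]$. At these times Lemma~\ref{lem:weights} and $a_k+s=1$ give $a_k=\Omega(p_k)$ and $s=\Omega(\sqrt\epsilon)$ on $\cE$. One of $a_k$ and $s$ is at least $\frac12$, so
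\[
g_k\ge a_ks^2=\Omega(\min\{p_k,\epsilon\})\qquad\text{on }\cE.
\]
Since $\PP(\cE)\ge\frac12$, Lemma~\ref{lem:inv} yields
\[
\sqrt\epsilon/72<r^{(t)}\le O(1/p_k)\exp\big(-c\,h\,(t-t_0)\min\{p_k,\epsilon\}\big).
\]
Together with $t_0=O(\tau_k)$, this gives $t=O(\tau_k)$.

For a large enough $C$ and $C\tau_k\le t\le H$, we therefore have $r^{(t)}\le\sqrt\epsilon/72$. On $\cE$ it follows that $s\le s/a_k\le36r\le\sqrt\epsilon/2$. Hence $\cL_k\le\E[s^2]\le\epsilon/4+\rho\le\epsilon$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:bal} and~\ref{thm:imb}}

\begin{proof}
Lemma~\ref{lem:opt} gives the optimal losses, which are nonnegative, and~\eqref{eq:rho} bounds the probability that $\cE$ fails. By Lemma~\ref{lem:conv}, it remains to evaluate $\tau_k$.

If $p_k=\Theta(1/K)$, then
\[
\tau_k=O\Big(\frac K\eta\Big(K+\frac1\epsilon\Big)\log\frac K\epsilon\Big).
\]
This is $O(K^2\log K/\eta)$ when $\epsilon\ge1/K$, and $O(K\log(K\epsilon^{-1/2})/(\epsilon\eta))$ when $\epsilon<1/K$. That proves Theorem~\ref{thm:imb} for $k\ge2$. Since $L=\sum_kp_k\cL_k$, it also proves Theorem~\ref{thm:bal}, with $T^*=\lceil C\max_k\tau_k\rceil$.

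For the dominant feature and $\epsilon\le\frac23$, we have $\tau_1=O(\log(\epsilon^{-1/2})/(\epsilon\eta))$, as required. For $\epsilon>\frac23$ take $T_1=0$. Then $a=f$, so $S=O(1/K)$ on $\cE$, which gives $\cL_1\le\frac12+O(1/K)\le\epsilon$. Also $s^2\le1\le2\epsilon$.
\end{proof}

\section{Necessity of a Bound on the Learning Rate}

This appendix is not used in the proofs above. It shows that a very large first step can leave the target far behind the other under-represented features.

\begin{proposition}\label{prop:step}
Let $p_1=\frac12$, $p_2=\frac1{20K}$ and $p_3=\dots=p_K$. Let $N\ge K^3$ and $\eta=960K^2\log\log K$. Then, as $K\to\infty$, we have $\cL_2(Q^{(t)})\ge\frac12-o(1)$ for all $t\le c\log^2K$.
\end{proposition}

For this $\eta$ and $\epsilon=\frac14$, the conclusion of Theorem~\ref{thm:imb} would give $\cL_2\le\frac14+o(1)$ within $O(\log K)$ steps. That conclusion is therefore false for unrestricted $\eta$.

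\begin{proof}
Take $k=2$ and put $\omega=\log\log K$, so that $h=48K\omega$. By symmetry, $z_3=\dots=z_K$ and $\E g_3=\dots=\E g_K$ at all times. The Chernoff bounds with $\gamma=K^{-1/2}$ show that $f_n=(1+o(1))p_n$ for all $n$, except with probability $e^{-\Omega(K)}$. At time $0$ we have $a=f$, so $\cL_2\ge\frac12-o(1)$, and~\eqref{eq:g} gives $\E g_1\sim-\frac18$, $\E g_2\sim\frac1{16K}$ and $\E g_3\sim\frac1{8K}$. Hence
\[
z_1^{(1)}\sim-6K\omega,\qquad z_2^{(1)}\sim3\omega,\qquad z_3^{(1)}\sim6\omega.
\]
As long as $z_3-z_2\ge2\omega$ and $z_3-z_1\ge K$, we have $a_1,a_2=O(1/(K\log^2K))$ on $\cE$. Since $\rho=e^{-\Omega(K^2)}$, Lemma~\ref{lem:gd} gives the same bound for $|\E g_1|$ and $|\E g_2|$, and hence for $|\E g_3|=|\E g_1+\E g_2|/(K-2)$. Each logit then moves by $O(\omega/\log^2K)$ per step. So the two inequalities persist for $1\le t\le c\log^2K$, and at these times $\cL_2\ge\frac12\E[(1-a_2)^2]\ge\frac12-o(1)$.
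\end{proof}

\end{document}
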